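# Optimal discretization of neural network integral representations with heavy-tailed inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order of the $L_2$ error with which a shallow ReLU network with $n$ neurons approximates a smooth function on the whole of $\mathbb R^d$, $d\ge2$, when the inputs are heavy-tailed. The order is the same for all nonzero Schwartz functions and is set by the tail of the input density. For densities of order $|x|^{-\beta}$ it has three phases, $n^{-\beta/(2d-2)}$, $n^{-(d+3)/(2d)}$ and $n^{-2\beta/(\beta+3d-3)}$, with a factor $\sqrt{\log n}$ at the first transition. A single formula covers the third phase together with log-normal and stretched exponential tails. The upper bounds come from discretizing an integral representation. The lower bounds put no restriction on the network and hold for every non-affine function with an integrable weight function.

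## 1. Introduction

Petrosyan, Dereventsov and Webster (2020) proposed to build a shallow network in two steps: write the target function as an integral of neurons, valid on all of $\mathbb R^d$, and then replace the integral by a finite sum. They carried out the first step. This paper is about the second. We ask how many neurons the sum needs, where they should be placed, and whether a network obtained in some other way could do better.

We answer these questions, up to constant factors, for heavy-tailed inputs. The target enters only through the constants. The rate and the best way to discretize are decided by the distribution of the inputs far from the origin, even when the target has compact support.

### 1.1 Motivation

Two very different rates are known for smooth targets.

- On a bounded domain, $n$ neurons give an error of order $n^{-2}$, up to a logarithm, in every dimension.
- On the whole space, the best available bound is $n^{-(d+3)/(2d)}$, which is close to the Monte Carlo rate when $d$ is large.

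The whole space is harder because a neuron is not localized. It bends along an entire hyperplane, and the cancellation between different neurons breaks down at large distances. It was not known what this effect costs. We show that, as the tail varies, every exponent strictly between $1/2$ and $2$ occurs as the exact rate for one and the same target.

### 1.2 Integral representations of shallow neural networks

Let $\sigma(t)=\max\{t,0\}$. By a *network with $n$ neurons* we mean a function
$$
L(x)=\sum_{j=1}^n c_j\,\sigma(a_j\cdot x+b_j),\qquad (a_j,b_j)\in\mathbb S^d,\quad c_j\in\mathbb R .
$$
Let $\mathcal A$ be the class studied by Petrosyan et al. (2020). It consists of the functions
$$
f(x)=\int_{\mathbb S^d}c(a,b)\,\sigma(a\cdot x+b)\,d\nu_d(a,b),\qquad c\in L_1(\mathbb S^d,\nu_d), \tag{$\star$}
$$
where $\nu_d$ is the surface measure. For a positive nonincreasing function $\rho$ on $[0,\infty)$, put
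$$
\|g\|_\rho^2=\int_{\mathbb R^d}|g(x)|^2\rho(|x|)\,dx,\qquad E_n(f)=\inf_L\|f-L\|_\rho ,
$$
where $L$ runs over all networks with $n$ neurons. If the inputs have a density comparable to $\rho(|x|)$, then $E_n(f)^2$ is comparable to the least population loss at width $n$.

### 1.3 Related work

Weight functions and their least norms were studied by Savarese et al. (2019), Ongie et al. (2019) and Petrosyan et al. (2020). Random sampling of an integral representation gives the rate $n^{-1/2}$ (Barron, 1993). Dimension-independent rates in weighted spaces on unbounded domains were obtained by Neufeld and Schmocker (2024) and Abdeljawad and Dittrich (2024). Wang and Qu (2019) and van Nuland (2023) studied which functions can be approximated on unbounded domains at all.

The sharper whole-space bounds pass through the sphere, as in Mhaskar and Poggio (2016) and Bach (2017). The theory of zonoids (Bourgain and Lindenstrauss, 1988; Matoušek, 1996; Siegel, 2023) gives networks with
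$$
|f(x)-L(x)|\lesssim n^{-(d+3)/(2d)}(1+|x|).
$$
For $\rho(r)=(1+r)^{-\beta}$ this yields $E_n(f)\lesssim n^{-(d+3)/(2d)}$ when $\beta>d+2$. The rate $n^{-2}$ on bounded domains, up to a logarithm, is due to Siegel and Xu (2022).

The closest lower bounds also concern the sphere, whose $L_2$ norm corresponds to the single value $\beta=d+3$. Bourgain, Lindenstrauss and Milman (1989) treated the approximation of the ball by zonotopes. Mao and Xu (2025) proved that $n^{-(d+3)/(2d)}$ cannot be beaten for smooth targets when the inner parameters are antipodally quasi-uniform, and they noted that saturation with free parameters remained open.

We show that the exponent $(d+3)/(2d)$ is exact on a whole interval of values of $\beta$, which reaches below $d+2$. It is improved by a power of $n$ for every $\beta>d+3$. All our lower bounds allow free parameters.

### 1.4 Our approach

We solve three problems:

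(a) bound the error of an arbitrary network from below, for every non-affine $f\in\mathcal A$;

(b) find a discretization of $(\star)$ that attains this bound for smooth $f$;

(c) keep the $\ell_1$-norm of the outer weights bounded while doing so.

A Fourier transform turns the approximation problem into a cubature problem on the space of hyperplanes. For the heaviest tails this is a problem of mixed smoothness. There we use the lattices of Frolov (1976), test functions that vanish at the nodes as in Bakhvalov (1959), and the summation over box shapes of Roth (1954) and Bykovskii (1985).

For lighter tails it pays to use few directions, with many parallel neurons in each. The main new step is the proof that nothing does better. We build test functions with a prescribed spectrum that vanish at arbitrarily clustered nodes, and then average them over shears of the parameter space.

We also use the expansion of Frazier and Jawerth (1985), moment-preserving random rounding as in Bourgain and Lindenstrauss (1988), and a Neumann series for functions with a spectral gap that is familiar from uncertainty principles (Havin and Jöricke, 1994).

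## 2. Main results

Throughout, $d\ge2$ and
$$
\beta_*=\frac{(d-1)(d+3)}{d}=d+2-\frac3d .
$$
We consider two kinds of tails and attach a rate $\varepsilon(n)$, $n\ge 1$, to each.

**(P)** $\rho(r)=(1+r)^{-\beta}$ with $d-1<\beta\le d+3$. In this case
$$
\varepsilon(n)=\begin{cases}
n^{-\beta/(2d-2)}, & d-1<\beta<\beta_*,\\
n^{-(d+3)/(2d)}\sqrt{\log(en)}, & \beta=\beta_*,\\
n^{-(d+3)/(2d)}, & \beta_*<\beta\le d+3.
\end{cases}
$$

**(K)** $\rho$ is positive, continuous, nonincreasing and log-convex, and $\rho(0)=1$. It satisfies Krein's condition
$$
\int_0^\infty\frac{\log(1/\rho(r))}{1+r^2}\,dr<\infty , \tag{1}
$$
and for some $\beta>d+3$ and $C>0$,
$$
\rho(\lambda r)\le C\lambda^{-\beta}\rho(r)\qquad(\lambda,r\ge1). \tag{2}
$$
In this case let $R_n$ be the solution of $R^{3(d-1)}=n^4\rho(R)$, and put
$$
\varepsilon(n)=\sqrt{\rho(R_n)}=n^{-2}R_n^{3(d-1)/2}.
$$

Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\rho$ and $f$, but not on $n$.

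**Theorem 1.** *Let $\rho$ satisfy (P) or (K). For every nonzero real Schwartz function $f$ on $\mathbb R^d$,*
$$
E_n(f)\asymp\varepsilon(n).
$$

For the usual families of tails the theorem gives the following orders.

| Tail $\rho(r)$ | Exact order of $E_n(f)$ |
|---|---|
| $(1+r)^{-\beta}$, $\ d-1<\beta<\beta_*$ | $n^{-\beta/(2d-2)}$ |
| $(1+r)^{-\beta_*}$ | $n^{-(d+3)/(2d)}\sqrt{\log n}$ |
| $(1+r)^{-\beta}$, $\ \beta_*<\beta\le d+3$ | $n^{-(d+3)/(2d)}$ |
| $(1+r)^{-\beta}$, $\ \beta>d+3$ | $n^{-2\beta/(\beta+3d-3)}$ |
| $\exp(1-\log^2(e+r))$ | $n^{-2}\exp\big(3(d-1)\sqrt{\log n}\big)$ |
| $\exp(-r^\alpha)$, $\ 0<\alpha<1$ | $n^{-2}(\log n)^{3(d-1)/(2\alpha)}$ |

Theorem 1 follows from the next two statements. The first shows that $\varepsilon(n)$ is a barrier for the whole class $\mathcal A$.

**Theorem 2.** *Let $\rho$ satisfy (P) or (K). If $f\in\mathcal A$ is not affine, then $E_n(f)\gtrsim\varepsilon(n)$.*

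The second shows that the barrier is reached without large outer weights.

**Theorem 3.** *Let $\rho$ satisfy (P) or (K), and let $f$ be a real Schwartz function. Then $f\in\mathcal A$, and for each $n$ there is a network $L$ with $n$ neurons such that*
$$
\|f-L\|_\rho\lesssim\varepsilon(n),\qquad \sum_{j=1}^n|c_j|\lesssim1 .
$$

**Remark.** A multivariate Student distribution with $\nu$ degrees of freedom has $\beta=d+\nu$. The transitions occur at $\nu=2-3/d$ and $\nu=3$, and for $\nu\ge3$ the exponent is $2(d+\nu)/(4d+\nu-3)$. So in high dimension the exponent exceeds $1/2$ by a fixed amount only if the number of finite moments of the inputs is at least proportional to $d$.

**Remark.** In case (K), let $R$ be the radius at which $\rho(R)=\epsilon^2$. The least width that gives error $\epsilon$ is of order $\epsilon^{-1/2}R^{3(d-1)/4}$. The first factor is the cost in one dimension, and the second is the cost of the tail.

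**Remark.** The condition $\beta>d-1$ is necessary. A non-affine network has a nonzero gradient jump across some hyperplane. This hyperplane contains an unbounded open cone that stays at a positive distance from the other hyperplanes of the network. On short normal segments of fixed length through the cone, $\int L^2$ is bounded below. Hence $\|L\|_\rho=\infty$ when $\beta\le d-1$, and the same is true of nonzero affine functions.

### 2.1 Light-tailed inputs

In case (K) we have $R_n\to\infty$, so the rate $n^{-2}$ is never attained. It is attained for Gaussian inputs. In particular, the formula for $\varepsilon(n)$ does not extend to all light tails.

**Theorem 4.** *Let $\rho(r)=\exp(-r^\alpha)$ with $\alpha>1$. Then $E_n(f)\asymp n^{-2}$ for every nonzero real Schwartz function $f$.*

**Remark.** The power of the logarithm therefore jumps from $3(d-1)/2$ to $0$ as $\alpha$ crosses $1$. For $\alpha=1$, monotonicity in $\rho$ gives $E_n(f)=n^{-2+o(1)}$. We do not determine the exact order in this borderline case.

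## 3. Conclusion

For smooth targets and heavy-tailed inputs, a suitable discretization of $(\star)$ is as good as any shallow network of the same width, up to a constant. The right discretization depends on the inputs. In case (P), each piece of the target is sampled on a lattice of hyperplanes. In case (K), it is sampled in about $R_n^{d-1}$ directions, each carrying about $n/R_n^{d-1}$ parallel neurons. The exact order for exponential tails and the corresponding results in $L_p$ are not settled here.

## Appendix A. Proof of Theorem 2

Write $q=d-1$, $x=(x',t)\in\mathbb R^q\times\mathbb R$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\hat g(\omega)=\int g(x)e^{-ix\cdot\omega}dx$. An estimate containing $N$ holds for every $N$, with a constant depending on $N$.

In both cases (P) and (K), the function $\log(1/\rho)$ is concave, nondecreasing and zero at the origin, and (1) holds. We have
$$
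\rho(r+r')\ge\rho(r)\rho(r'),\qquad \rho(\lambda r)\ge\rho(r)^\lambda\quad(\lambda\ge1),\qquad \rho(r)\lesssim\langle r\rangle^{-1}. \tag{3}
$$

Call a smooth function *rapid* if it and all its derivatives are $O(\rho(|\cdot|)^N)$. Let $\mathcal D$ be the set of functions in $C_c^\infty$ whose Fourier transforms are rapid.

We use Beurling's theorem (Björck, 1966, §§1.3–1.4): under (1) and (3), there are nonzero nonnegative functions of arbitrarily small support whose Fourier transforms are $O(\rho(|\cdot|)^N)$ for every $N$. They belong to $\mathcal D$. Indeed, all derivatives of their transforms are bounded, so interpolation on unit balls passes the decay to the derivatives.

The set $\mathcal D$ is preserved by translation, by dilation, and by convolution with indicators of bounded sets. We can therefore fix:

- a rapid $P$ on $\mathbb R$ with $\hat P=1$ on $[-2,2]$;
- a rapid $\Theta$ on $\mathbb R^d$ with $\int\Theta=1$ and $\hat\Theta$ supported in the unit ball;
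- $\theta\in\mathcal D(\mathbb R^q)$, supported in $[-1,1]^q$, with $\sum_{k\in\mathbb Z^q}\theta(\cdot-k)=1$.

We also fix a smooth partition of unity $\zeta_j(z)=\zeta(z-j)$, $j\in\mathbb Z$, with $\zeta$ supported in $(-1,1)$.

A neuron with $a=(a',a_d)$ and $a_d\neq0$ bends along the hyperplane $t=v\cdot x'+z$, where
$$
y=(v,z)=(-a'/a_d,\,-b/a_d).
$$
We call $y$ the *node* of the neuron. The Fourier variables dual to $(v,z)$ are $(\xi,s)$.

Let $f\in\mathcal A$ be non-affine, and let $\gamma$ be the density of the image of $|a_d|\,c\,d\nu_d$ under $(a,b)\mapsto y$. Since $|a_d|\langle y\rangle=1$, the function $\langle y\rangle\gamma$ is integrable. Also, $f$ differs from $\int\gamma(v,z)\sigma(t-v\cdot x'-z)\,dv\,dz$ by an affine function. Hence $\gamma\ne0$.

Choose $\varphi\in\mathcal D(\mathbb R^q)$ such that $\int\varphi(v)\gamma(v,\cdot)\,dv$ is not zero. The Fourier transform of this integrable function is continuous, so it is nonzero at some point other than the origin. Taking for $\hat\psi$ a multiple of a narrow bump in $\mathcal D$, we obtain a complex-valued rapid $\psi$ and $s_0\in(0,1]$ such that
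$$
u_0(v,z)=\varphi(v)\psi(z),\qquad \int u_0\gamma=1,\qquad \hat\psi=0\ \text{ on }[-s_0,s_0].
$$
Fix $A\ge1$ such that $\varphi$ is supported in $\{|v|\le A\}$.

Call a smooth function $u(v,z)$ a *test function* if it vanishes for $|v|>A$, it and all its derivatives are $O(\langle z\rangle^{-d-4})$, and its Fourier transform in $z$, denoted $\tilde u(v,s)$, vanishes for $|s|\le s_0$. Put
$$
\|u\|_*^2=\int|\hat u|^2\langle s\rangle^{d+3}\,d\xi\,ds,\qquad
J(u)=\int_{|\xi|\ge2|s|}\frac{|\hat u|^2\,|s|^{d+3}}{\rho(5A|\xi|/|s|)}\,d\xi\,ds .
$$

**Lemma 5.** *Let $u$ be a test function that vanishes at the nodes of a network $L$. Suppose that $u=\sum_{j\in\mathbb Z}u_j$, where $u_j$ is smooth and supported in $\{|v|\le A,\ |z-j|\le A+1\}$. Then*
$$
\Big|\int u\gamma\Big|\lesssim\|f-L\|_\rho\Big(J(u)^{1/2}+\sum_j\rho(|j|)^{-4}\|u_j\|_*\Big).
$$

*Proof.* We may assume that the sum on the right is finite. Define $g$ on $\mathbb R^d$ by
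$$
\hat g(\eta,s)=-s^2\tilde u(-\eta/s,s).
$$
This function is supported in $\{|s|\ge s_0,\ |\eta|\le A|s|\}$ and has integrable derivatives up to order $d+2$. So $g=O(\langle x\rangle^{-d-2})$, and $\langle x\rangle g$ is integrable.

The image of $g\,dx$ under $x\mapsto t-v\cdot x'$ has Fourier transform $\hat g(-sv,s)$. Its density is therefore $\partial_z^2u(v,\cdot)$. Integrating by parts twice gives
$$
\int g(x)\,\sigma\big(\pm(t-v\cdot x'-z)\big)\,dx=u(v,z).
$$
Since $\hat g$ vanishes on $\{s=0\}$, the function $g$ annihilates every neuron with $a_d=0$. By Fubini's theorem,
$$
\int(f-L)g=\int u\gamma .
$$
It remains to estimate $\int|g|^2/\rho(|x|)\,dx$.

Take a nonnegative $\chi\in\mathcal D(\mathbb R)$ with integral $1$ and support in $[-s_0,s_0]$. Define a distribution $K$ by
$$
\hat K(s)=s^{d+1}(\operatorname{sgn}^{d+1}*\chi)(s).
$$
Then $|\hat K(s)|\le|s|^{d+1}$, and $\hat K(s)=|s|^{d+1}$ for $|s|\ge s_0$. For odd $d$, $K$ is supported at the origin. For even $d$, away from the origin it is a multiple of $\partial_t^{d+1}(\hat\chi(-t)/t)$. In either case $|K(t)|\lesssim\rho(|t|)^N$ for $|t|\ge1$.

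Fourier inversion gives $g=Tu$, where
$$
Tu(x)=-(2\pi)^{-q}\int(K*_zu)(v,t-v\cdot x')\,dv .
$$
The Fourier transform of $Tu$ in $t$ is $-(2\pi)^{-q}\hat K(s)\hat u(sx',s)$. Use Plancherel's theorem in $t$ and substitute $\xi=sx'$. For every weight $W\ge0$ this gives
$$
\int|Tu|^2\,W(|x'|)\,dx\lesssim\int|\hat u|^2\,|s|^{d+3}\,W(|\xi|/|s|)\,d\xi\,ds . \tag{4}
$$
The same holds for each $u_j$. In particular $\|Tu_j\|_2\lesssim\|u_j\|_*$, and $g=\sum_jTu_j$ in $L_2$.

In the region $|t|\le4A|x'|$ we have $|x|\le5A|x'|$. By (4), this region contributes $O(J(u)+\|u\|_*^2)$ to $\int|g|^2/\rho$.

In the region $|t|>4A|x'|$ we have $|x|\le2|t|$, and we treat each $Tu_j$ separately.

- If $|t|\le4(|j|+A+1)$, then $1/\rho(|x|)\lesssim\rho(|j|)^{-8}$ by (3).
- Otherwise $|t-v\cdot x'-z|\ge|t|/2$ on the support of $u_j$. Hence $|Tu_j(x)|\lesssim\|u_j\|_1\rho(|x|)^N\lesssim\|u_j\|_*\rho(|x|)^N$.

So the norm of $Tu_j$ in $L_2(1/\rho)$ over this region is $O(\rho(|j|)^{-4}\|u_j\|_*)$. Summing over $j$ finishes the proof. ∎

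The next lemma provides test functions that vanish at any given nodes, however they cluster.

**Lemma 6.** *Let $Y\subset\mathbb R^d$ have at most $n$ points, let $h,\delta\in(0,1]$, and put $D=(h\nabla_v,\delta\partial_z)$. There is a test function $V=V_1+V_2$, depending measurably on the points of $Y$, which vanishes on $Y$ and has the following properties. The constants do not depend on $Y,n,h,\delta$.*

1. *$|D^\mu V|\lesssim\rho(|z|)^{d+6}$ for each multi-index $\mu$.*
2. *$\|V-u_0\|_1\lesssim nh^q\delta+h+\delta$.*
3. *$\hat V_1=0$ for $|s|\le s_0$, and $\int|\hat V_1|^2/\rho(C|\xi|)\,d\xi\,ds\lesssim1/\rho(C/h)$ for each fixed $C\ge1$.*
4. *$\hat V_2=0$ for $|s|\le1/\delta$, and $|\hat V_2(\xi,s)|\lesssim h^{-q}\rho(h|\xi|)^N$.*

*Proof.* We first make $u_0$ very small near large clusters of nodes. We then add a correction of high frequency that produces exact zeros.

*Step 1.* Tile $\mathbb R^d$ by the translates of $[0,h)^q\times[0,\delta)$. Let $n_Q$ be the number of points of $Y$ in a cell $Q$. Dilate each occupied cell about its center by the factor $n_Q^{1/d}$, and let $E$ be the union of the dilated cells. Then $|E|\le nh^q\delta$. Write $E_v=\{z:(v,z)\in E\}$.

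By (3), the operator $H\mapsto P*(1_{E_v}H)$ has norm $O(|E_v|)$ with respect to the norm $\sup_z|H(z)|\rho(|z|)^{-d-6}$. Fix $\eta_0>0$ such that this operator norm is at most $1/2$ when $|E_v|\le\eta_0$. If $|v|\le A$ and $|E_v|\le\eta_0$, solve
$$
H_v=\psi+P*(1_{E_v}H_v)
$$
and put
$$
F_0(v,\cdot)=(1-1_{E_v})H_v=\psi-1_{E_v}H_v+P*(1_{E_v}H_v).
$$
For all other $v$, put $F_0(v,\cdot)=0$.

The first expression shows that $F_0=0$ on $E$ and $|F_0|\lesssim\rho(|z|)^{d+6}$. The second shows that $\tilde F_0=0$ for $|s|\le s_0$. It also gives $\|F_0(v,\cdot)-\psi\|_1\lesssim|E_v|$ for $|v|\le A$. This last bound holds trivially when $|E_v|>\eta_0$.

Let $F$ be the convolution of $F_0$ with $h^{-q}\delta^{-1}\Theta(v/h,z/\delta)$, and put $V_1=\varphi(v)F$. Then $\hat F$ is supported in $\{|\xi|\le1/h,\ s_0\le|s|\le1/\delta\}$, and $\|F\|_2\lesssim1$. The function $\hat V_1$ is a multiple of $\hat\varphi*_\xi\hat F$, so (3) and Young's inequality give property 3. Since $1_{\{|v|\le A\}}\psi(z)$ has bounded variation,
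$$
\|V_1-u_0\|_1\lesssim|E|+h+\delta .
$$

Measure distances in the maximum norm of the coordinates $(v/h,z/\delta)$. Let $n(y)$ be the largest $n_Q$ among the cells within distance $3$ of $y$. When $n(y)$ is large, $F_0$ vanishes within distance $n(y)^{1/d}/4$ of $y$. As $\Theta$ is rapid, (3) gives
$$
|D^\mu V_1(y)|\lesssim\rho(|z|)^{d+6}(1+n(y))^{-N}. \tag{5}
$$

*Step 2.* For $k\in\mathbb Z^q$ let
$$
Z_k=\{z/\delta:\ (v,z)\in Y,\ v/h-k\in[-1,1]^q\}.
$$
Fix a small $\eta_1>0$. Suppose that $Z_k\cap[l,l+1)$, $l\in\mathbb Z$, has $p\ge1$ points. Mollify the indicator of their $(\eta_1/p)$-neighborhood at scale $\eta_1/p$. This gives a function $m_{k,l}$ with values in $[0,1]$ that equals $1$ at these points. Its support lies in $(l-1,l+2)$ and has measure at most $4\eta_1$, and its $i$-th derivative is $O(p^i)$. If there are no such points, put $m_{k,l}=0$. Let
$$
m_k=1-\prod_l(1-m_{k,l}).
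$$

The integral of $m_k$ over any unit interval is $O(\eta_1)$. If $\eta_1$ is small enough, depending only on $P$, then $G\mapsto P*(m_kG)$ has norm at most $1/2$ on $L_\infty$. Solve $G_k=1+P*(m_kG_k)$. The function $G_k$ and each of its derivatives are uniformly bounded. Put
$$
B_k=m_kG_k-P*(m_kG_k)=1-(1-m_k)G_k .
$$
Then $B_k=1$ on $Z_k$, $\hat B_k=0$ on $[-2,2]$, $\|B_k\|_\infty\lesssim1$ and $\|B_k\|_1\lesssim\#Z_k$. Define
$$
V_2(v,z)=-V_1(v,z)\sum_k\theta(v/h-k)B_k(z/\delta).
$$

The sum over $k$ equals $1$ on $Y$, so $V=V_1+V_2$ vanishes on $Y$. The derivative $D^\mu$ of this sum is $O((1+n(y))^{|\mu|})$, so (5) gives property 1. We have $\|V_2\|_1\lesssim h^q\delta\sum_k\#Z_k\lesssim nh^q\delta$, which gives property 2.

In the variable $s$, the spectrum of $B_k(z/\delta)$ lies in $|s|\ge2/\delta$, and that of $V_1$ lies in $|s|\le1/\delta$. This gives the first half of property 4, and shows that $V$ is a test function.

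Finally, only $O(h^{-q})$ indices $k$ contribute to $V_2$. For each of them, the Fourier transform of $\varphi(v)\theta(v/h-k)$ is $O(h^q\rho(h|\xi|)^N)$. The Fourier transform of $F(\cdot,z)$ is supported in $|\xi|\le1/h$ and is $O(\rho(|z|)^{d+6})$. Convolving in $\xi$, integrating in $z$ and summing over $k$ gives the second half of property 4. Every step of the construction is measurable in the points of $Y$. ∎

We now prove Theorem 2. Since $E_n(f)$ is nonincreasing, it suffices to consider large $n$. Let $L$ be any network with $n$ neurons, and let $Y$ be its set of nodes.

By property 1 and Plancherel's theorem,
$$
\int|\widehat{\zeta_jV}|^2\langle(h\xi,\delta s)\rangle^{2N}\lesssim\rho(|j|)^{2d+12},\qquad
\int|\hat V|^2\langle(h\xi,\delta s)\rangle^{2N}\lesssim1 . \tag{6}
$$
For $w\in\mathbb R^q$ define the shear $S_w(v,z)=(v,z+v\cdot w)$. The functions $V\circ S_w$ are uniformly bounded, and
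$$
\|V\circ S_w-u_0\|_1\lesssim nh^q\delta+h+\delta+|w| .
$$
Since $\gamma$ is integrable, there is a fixed $\tau\in(0,1)$ such that, for every function $V$ given by Lemma 6,
$$
\operatorname{Re}\int(V\circ S_w)\gamma\ge\tfrac12\qquad\text{whenever}\quad nh^q\delta,\ h,\ \delta,\ |w|\le\tau . \tag{7}
$$

**Case (P), $\beta\ne\beta_*$.** Take $u=V$ and $u_j=\zeta_jV$, where $h\le\delta\le\tau$ and $nh^q\delta=\tau$. Since $\beta\le d+3$, (6) gives
$$
J(u)\lesssim\int|\hat V|^2|s|^{d+3-\beta}|\xi|^\beta\lesssim\delta^{\beta-d-3}h^{-\beta},\qquad
\sum_j\rho(|j|)^{-4}\|u_j\|_*\lesssim\delta^{-(d+3)/2}.
$$
By Lemma 5 and (7),
$$
\|f-L\|_\rho^2\gtrsim\delta^{d+3-\beta}h^\beta .
$$
The choice $h=\delta$ gives the bound $n^{-(d+3)/d}$. The choice $\delta=\tau$ gives $n^{-\beta/q}$.

**Case (P), $\beta=\beta_*$.** Put $r=(d+3)/d$, so that $\beta=qr$ and $d+3-\beta=r$. Let
$$
h_i=2^{-i}(\tau/n)^{1/d},\qquad \delta_i=2^{qi}(\tau/n)^{1/d},
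$$
for all integers $i\ge0$ with $\delta_i\le\tau$. The number of these indices is $I\asymp\log n$. Let $V^{(i)}$ be the function of Lemma 6 for $(h_i,\delta_i)$. Put $u=\sum_iV^{(i)}$ and $u_j=\zeta_ju$.

By (7), $|\int u\gamma|\ge I/2$. By (6),
$$
\sum_j\rho(|j|)^{-4}\|u_j\|_*\lesssim\sum_i\delta_i^{-(d+3)/2}\lesssim n^{r/2}.
$$
For every $i$ we have $|s||\xi|^q=(n/\tau)(\delta_i|s|)(h_i|\xi|)^q$. Therefore, for large $N$,
$$
\sum_i\frac{(|s||\xi|^q)^r}{\langle(h_i\xi,\delta_is)\rangle^{2N}}
\lesssim n^r\sum_i\min\Big\{\delta_i|s|,\frac1{\delta_i|s|}\Big\}^r\lesssim n^r .
$$
The Cauchy–Schwarz inequality in $i$ and (6) now give $J(u)\lesssim n^rI$. By Lemma 5, $\|f-L\|_\rho\gtrsim n^{-r/2}\sqrt I$.

**Case (K).** Put
$$
R=R_n,\qquad C=10A/s_0,\qquad h=C/R,\qquad \delta=\tau/(nh^q).
$$
By the definition of $R_n$ and by (2),
$$
h^{-q}\delta^{-4}\asymp\frac1{\rho(R)},\qquad \delta\lesssim h^{(\beta-q)/4},\qquad \frac{\beta-q}4>1 . \tag{8}
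$$
As $R_n\to\infty$, we have $\delta\le h\le\tau$ for large $n$.

Let $w$ be uniformly distributed in the ball $\{|w|\le\tau\}$ of $\mathbb R^q$. Let $V^w$ be the function of Lemma 6 for the set $S_wY$. Define
$$
u=\mathbb E\,[V^w\circ S_w],\qquad u_j=\mathbb E\,[(\zeta_jV^w)\circ S_w].
$$
Every $V^w\circ S_w$ vanishes on $Y$. Hence $u$ is a test function that vanishes on $Y$, and $|\int u\gamma|\ge1/2$ by (7).

The Fourier transform of $V\circ S_w$ is $\hat V(\xi-sw,s)$. At high frequencies, different shears therefore occupy different parts of the spectrum. Quantitatively,
$$
\mathbb E\,\langle h(\xi-sw)\rangle^{-2d}\lesssim\langle hs\rangle^{-q},\qquad
\langle s\rangle^{d+3}\langle hs\rangle^{-q}\le h^{-q}\delta^{-4}\langle\delta s\rangle^4 .
$$
Apply the Cauchy–Schwarz inequality in $w$, and then (6) and (8):
$$
\|u_j\|_*^2\lesssim h^{-q}\delta^{-4}\;\mathbb E\int|\widehat{\zeta_jV^w}|^2\langle h\xi\rangle^{2d}\langle\delta s\rangle^4\,d\xi\,ds
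\lesssim\frac{\rho(|j|)^{2d+12}}{\rho(R)} .
$$

It remains to bound $J(u)$. If $|\xi|\ge2|s|$, then $|\xi-sw|\ge|\xi|/2\ge|s|$. By Jensen's inequality,
$$
J(u)\le\sup_w\int_{|\xi|\ge|s|}\frac{|\hat V^w|^2\,|s|^{d+3}}{\rho(10A|\xi|/|s|)}\,d\xi\,ds .
$$
We estimate the parts $V_1^w$ and $V_2^w$ separately.

For $s_0\le|s|\le|\xi|$, condition (2) with $\lambda=|s|/s_0$ gives
$$
\frac{|s|^{d+3}}{\rho(10A|\xi|/|s|)}\lesssim\frac1{\rho(C|\xi|)} .
$$
By property 3, the part $V_1^w$ contributes $O(1/\rho(C/h))=O(1/\rho(R))$.

On the support of $\hat V_2^w$ we have $|s|\ge1/\delta\ge1/h$. There (3) gives $\rho(10A|\xi|/|s|)\ge\rho(h|\xi|)^{10A}$. By property 4, the part $V_2^w$ contributes at most a constant times
$$
h^{-2q}\int_{|\xi|\ge1/\delta}|\xi|^{d+4}\langle h\xi\rangle^{-N}d\xi\lesssim h^{-3q-d-4}(\delta/h)^{N-q-d-4}.
$$
By (8), this is $O(1)$ when $N$ is large.

Lemma 5 now gives $\|f-L\|_\rho^2\gtrsim\rho(R_n)=\varepsilon(n)^2$. ∎

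## Appendix B. Proof of Theorem 3

All our rates satisfy
$$
\varepsilon(n/p)\lesssim p^2\varepsilon(n)\qquad(1\le p\le n). \tag{9}
$$
In case (K) this holds because $n^2\varepsilon(n)$ increases with $n$.

For $\lambda\ge1$ put
$$
[F]_\lambda=\sup_{n\ge0}\frac{E_n(F)}{\varepsilon(n+1)},
$$
where the error is now measured with the weight $\rho(|x|/\lambda)$, and $E_0(F)$ is the norm of $F$. Then, uniformly in $\lambda$,
$$
\Big[\sum_iF_i\Big]_\lambda^{1/3}\lesssim\sum_i[F_i]_\lambda^{1/3}. \tag{10}
$$
To see this, let $S$ be the right-hand side and $p_i=[F_i]_\lambda^{1/3}/S$. Give $\lfloor p_in\rfloor$ neurons to $F_i$. By (9), the total error is at most a constant times $\sum_i[F_i]_\lambda\,p_i^{-2}\varepsilon(n+1)=S^3\varepsilon(n+1)$.

The next lemma reduces the problem to a single target. It uses only (9) and the fact that $\rho$ is positive, bounded and nonincreasing.

**Lemma 7.** *Let $f_0$ be real, with $\hat f_0\in C_c^\infty$ and $\hat f_0(0,s)\ne0$ for $1\le s\le2$. Suppose that $[f_0]_\lambda\lesssim\lambda^{C}$ for some $C$ and all $\lambda\ge1$. Then $[f]_1<\infty$ for every real Schwartz function $f$.*

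*Proof.* By compactness of the annulus $1\le|\omega|\le2$, there are finitely many rotations $O$ and functions $\chi_O\in C_c^\infty(\mathbb R^d\setminus\{0\})$, supported where $\hat f_0(O\omega)\ne0$, such that
$$
\sum_{j\in\mathbb Z}\sum_O\chi_O(2^{-j}\omega)=1\qquad(\omega\ne0).
$$
Take a cube of side $2\pi/\ell$ that contains the supports of all the functions $\hat f_0(O\,\cdot)$. On this cube, expand $\hat f(2^j\omega)\chi_O(\omega)/\hat f_0(O\omega)$ in a Fourier series. Multiplying by $\hat f_0(O\omega)$ and inverting the Fourier transform gives
$$
f(x)=\sum_{j,O}\sum_{k\in\mathbb Z^d}c_{j,O,k}\,2^{jd}f_0\big(O(2^jx+\ell k)\big),\qquad
|c_{j,O,k}|\lesssim\langle k\rangle^{-N}\min\{1,2^{-jN}\}. \tag{11}
$$
Taking real parts, we may assume that the coefficients are real.

The substitution $X=O(2^jx+\ell k)$ maps networks to networks. It also satisfies
$$
\rho(|x|)\lesssim\rho(|X|/\lambda),\qquad\lambda=2\max\{1,2^j\}(1+\ell|k|).
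$$
Indeed, $|x|\ge|X|/\lambda$ if $|X|\ge2\ell|k|$, and $|X|/\lambda\le1$ otherwise. So a term of (11) has $[\,\cdot\,]_1\lesssim|c_{j,O,k}|\,2^{jd/2}\lambda^C$. The cube roots of these numbers are summable, and (10) applies. ∎

Fix a real $\varphi\in\mathcal D(\mathbb R^q)$ with $\varphi(0)>0$. Fix a real even Schwartz function $\Psi$ such that $\hat\Psi$ is supported in $\frac12\le|s|\le3$ and is positive on $[1,2]$. Define
$$
f_0(x)=\int\varphi(v)\Psi(t-v\cdot x')\,dv=\iint\varphi(v)\Psi''(z)\,\sigma(t-v\cdot x'-z)\,dv\,dz. \tag{12}
$$
Then $\hat f_0(\eta,s)=(2\pi)^q|s|^{-q}\varphi(-\eta/s)\hat\Psi(s)$ has the properties required in Lemma 7.

By (12), $f_0\in\mathcal A$. The function $f_0(O(2^jx+\ell k))$ has a weight function of $L_1$-norm $O(2^j+\langle k\rangle)$. Hence (11) shows that every Schwartz function lies in $\mathcal A$.

We now discretize (12). We estimate all errors with the larger weight $\rho(|x'|/\lambda)$, for which
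$$
\int_{\mathbb R^q}\rho(|x'|/\lambda)\,dx'\lesssim\lambda^q .
$$
We use the following form of Parseval's identity. Let $\Lambda$ be a lattice with covolume $|\Lambda|$ and dual $\Lambda^*=\{\omega:\omega\cdot\Lambda\subset2\pi\mathbb Z\}$. If $U$ is uniform modulo $\Lambda$ and $H\in C_c$, then
$$
\mathbb E\,\Big||\Lambda|\sum_{y\in\Lambda+U}H(y)-\int H\Big|^2=\sum_{\omega\in\Lambda^*\setminus\{0\}}|\hat H(\omega)|^2. \tag{13}
$$

**Lemma 8.** *For each integer $m\ge1$ there is a random univariate network $S$ with $O(m)$ neurons and uniformly bounded $\ell_1$-norm of the outer weights, such that*
$$
\|\mathbb ES-\Psi\|_{L_2(\mathbb R)}\lesssim m^{-N},\qquad\|S-\mathbb ES\|_{L_2(\mathbb R)}\lesssim m^{-2}.
$$

*Proof.* Let $G(t)=\Psi(t)\chi(t/m)$, where $\chi\in C_c^\infty(-1,1)$ equals $1$ near the origin. Then $\|G-\Psi\|_2\lesssim m^{-N}$ and $|G''(t)|\lesssim\langle t\rangle^{-N}$.

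Divide $[-m,m]$ into $O(m)$ intervals $I$ by equal steps of size at most $1/m$ in $\arctan t$. On each of them $\langle t\rangle$ varies by a bounded factor, and $|I|\lesssim\langle t\rangle^2/m$.

Every positive measure on an interval is a mixture of measures that have at most two atoms and the same mass and barycenter. On each $I$, draw such a measure for the positive part and for the negative part of $G''dz$. Integrating $\sigma(t-z)$ against the resulting signed measure gives a network $S$ with $\mathbb ES=G$. Its normalized outer weights have $\ell_1$-norm $O(\int\langle z\rangle|G''|)=O(1)$.

The error caused by an interval $I$ vanishes outside $I$, because mass and barycenter are preserved. On $I$ it is at most $2|I|\int_I|G''|$. Thus
$$
\|S-G\|_2^2\lesssim\sum_I|I|^5\sup_I|G''|^2\lesssim m^{-4}.\qquad∎
$$

**Case (K).** Let $n$ be so large that $R=R_n\ge1$. Put $h=1/(\lambda R)$ and $m=\lceil n/R^q\rceil$. By (2) we have $R^d\lesssim n$, so $m\gtrsim n^{1/d}$.

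We first discretize the directions. For a random shift $U$, let
$$
f_h(x)=h^q\sum_{v\in h\mathbb Z^q+U}\varphi(v)\Psi(t-v\cdot x').
$$
By Plancherel's theorem in $t$ and (13), the expected squared error of $f_h$ is a constant times
$$
\sum_{k\in\mathbb Z^q\setminus\{0\}}\iint|\hat\Psi(s)|^2\,|\hat\varphi(sx'+2\pi k/h)|^2\,\rho(|x'|/\lambda)\,dx'\,ds .
$$
Where $|sx'+2\pi k/h|\le\pi|k|/h$ we have $|x'|\ge|k|/h$, so the weight is at most $\rho(|k|R)$. On the rest of the domain we use that $\hat\varphi$ is rapid. The $k$-th term is therefore $O(\rho(|k|R))$, and by (2) the sum is $O(\rho(R))$. Fix a shift $U$ for which this bound holds.

Next, replace the copies of $\Psi$ in $f_h$ by independent copies of the network $S$ from Lemma 8. The result has $O(h^{-q}m)=O(\lambda^qn)$ neurons. By independence, its expected squared distance from $f_h$ is at most a constant times
$$
\lambda^q\big(h^qm^{-4}+m^{-N}\big)\lesssim R^{3q}n^{-4}+\lambda^qn^{-4}\lesssim\lambda^q\varepsilon(n)^2 .
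$$
So some network with $O(\lambda^qn)$ neurons approximates $f_0$ with error $O(\lambda^{q/2}\varepsilon(n))$. For smaller widths we use the zero network. By (9), $[f_0]_\lambda\lesssim\lambda^{5q/2}$, and Lemma 7 applies.

**Case (P).** The error decreases as $\beta$ grows, and $\beta_*<d+2$. We may therefore assume that $q<\beta<d+2$. Since $\rho(r/\lambda)\le\lambda^\beta\rho(r)$, we may also take $\lambda=1$.

Split $\Psi=\sum_j\zeta_j\Psi$. The weight $\rho(|x'|)$ is invariant under translations in $t$. By (10), it suffices to approximate
$$
f_G(x)=\int\varphi(v)G(t-v\cdot x')\,dv,\qquad G\in C_c^\infty(-1,1),
$$
with error $O(\varepsilon(n))$, where the constant is bounded by a $C^M$-norm of $G$ for some fixed $M$.

For $|z|\le1$ define
$$
\Gamma(t,z)=\sigma(t-z)-\tfrac{1-z}2\,\sigma(t+1)-\tfrac{1+z}2\,\sigma(t-1).
$$
This function vanishes for $|t|\ge1$, and $\int G''(z)\Gamma(t,z)\,dz=G(t)$. Its Fourier transform in $t$ is the entire function
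$$
\hat\Gamma(s,z)=-s^{-2}\Big(e^{-isz}-\tfrac{1-z}2e^{is}-\tfrac{1+z}2e^{-is}\Big).
$$
Consequently, for all $s,k\in\mathbb R$,
$$
\Big|\int G''(z)\hat\Gamma(s,z)e^{-ikz}dz\Big|\lesssim\langle s\rangle^{-2}\big(\langle s+k\rangle^{-N}+\langle k\rangle^{-N}\big). \tag{14}
$$

We also need the estimate
$$
\int|\hat\varphi(sx'+\kappa)|^2\langle x'\rangle^{-\beta}dx'\lesssim\langle s\rangle^{\beta-q}\langle(\kappa,s)\rangle^{-\beta}\qquad(\kappa\in\mathbb R^q). \tag{15}
$$
For $|s|\ge1$, substitute $\xi=sx'+\kappa$ and use $\langle x'\rangle^{-\beta}\lesssim\langle\xi\rangle^\beta\langle\kappa/s\rangle^{-\beta}$. For $|s|\le1$ and $|\kappa|\le1$, use $\beta>q$. For $|s|\le1<|\kappa|$, the set $|sx'+\kappa|\le|\kappa|/2$ contributes $O(|s|^{\beta-q}|\kappa|^{-\beta})$, and its complement contributes $O(|\kappa|^{-N})$.

Embed the ring of integers of a totally real number field of degree $d$ in $\mathbb R^d$ by its real embeddings. The coordinates of any nonzero point have product at least $1$ in modulus. Let $\Lambda^*$ be this lattice dilated by $n^{1/d}$. Then
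$$
|\kappa|^q|k|\ge n\qquad\text{for all }(\kappa,k)\in\Lambda^*\setminus\{0\}. \tag{16}
$$
Let $\Lambda$ be the lattice whose dual is $\Lambda^*$, and define
$$
L(x)=|\Lambda|\sum_{(v,z)\in\Lambda+U}\varphi(v)G''(z)\,\Gamma(t-v\cdot x',z).
$$
This network has $O(n)$ neurons.

By Plancherel's theorem in $t$ and (13)–(15), its expected squared error is at most a constant times
$$
\sum_{(\kappa,k)\in\Lambda^*\setminus\{0\}}\int\langle s\rangle^{\beta-d-3}\langle(\kappa,s)\rangle^{-\beta}\big(\langle s+k\rangle^{-N}+\langle k\rangle^{-N}\big)ds
\ \lesssim\sum_{(\kappa,k)\in\Lambda^*\setminus\{0\}}\frac{\langle k\rangle^{\beta-d-3}}{\langle(\kappa,k)\rangle^{\beta}} .
$$
For the term with $\langle k\rangle^{-N}$ we used that $\langle s\rangle^{\beta-d-3}$ is integrable, since $\beta<d+2$.

By (16), the box $\{|\kappa|\le2^i,\ |k|\le2^j\}$ contains no nonzero point of $\Lambda^*$ unless $2^{qi+j}\ge n$. In that case it contains $O(2^{qi+j}/n)$ points, because their last coordinates are $n2^{-q(i+1)}$-separated. Grouping the points dyadically, we bound the last sum by a constant times
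$$
\frac1n\sum_{\substack{0\le j\le i\\ 2^{qi+j}\ge n}}2^{i(q-\beta)}\,2^{j(\beta-d-2)}
\lesssim n^{-\beta/q}\sum_{1\le2^j\le n^{1/d}}2^{jd(\beta-\beta_*)/q}+\frac1n\sum_{2^j>n^{1/d}}2^{-3j}.
$$
Since $\beta_*/q=(d+3)/d$, the right-hand side is $O(\varepsilon(n)^2)$ in each of the cases $\beta<\beta_*$, $\beta=\beta_*$ and $\beta>\beta_*$. Some shift $U$ attains this bound.

**The outer weights.** In both cases, the networks constructed for $f_0$ have outer weights with $\ell_1$-norm bounded independently of $n$ and $\lambda$. In case (K) this follows from Lemma 8. In case (P) the piece $\zeta_j\Psi$ contributes $O(\langle j\rangle\|\zeta_j\Psi\|_{C^2})$, which is summable in $j$.

The substitution in (11) multiplies this norm by $O(2^j+\langle k\rangle)$. The network for $f$ therefore satisfies
$$
\sum_i|c_i|\lesssim\sum_{j,O,k}|c_{j,O,k}|\,2^{jd}\big(2^j+\langle k\rangle\big)<\infty,
$$
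uniformly in $n$. ∎

## Appendix C. Proof of Theorem 4

There is a cube on which $|\partial_t^2f|$ is bounded below. On each segment of this cube parallel to the $t$-axis, a network is affine on each of at most $n+1$ intervals $I$. Its squared error on the segment is therefore at least a constant times $\sum_I|I|^5\gtrsim n^{-4}$. This proves the lower bound.

For the upper bound, we apply Lemma 7 with $\varepsilon(n)=n^{-2}$ and
$$
f_0(x)=\int_{\mathbb S^{d-1}}\Psi(\omega\cdot x)\,d\omega .
$$
Here $d\omega$ is the uniform probability measure and $\Psi$ is as in Appendix B. The Fourier transform of $f_0$ at $\eta\in\mathbb R^d$ is a positive multiple of $|\eta|^{-q}\hat\Psi(|\eta|)$.

By Carathéodory's theorem, for each integer $M\ge2$ there is a probability measure $\mu_M$ on $\mathbb S^{d-1}$ with $O(M^q)$ atoms that integrates polynomials of degree at most $M$ exactly. Let $\Psi_M$ be $\Psi$ minus its Taylor polynomial of degree $M-1$ at the origin. Since $\|\Psi^{(M)}\|_\infty\lesssim3^M$,
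$$
|\Psi_M(t)|+|\Psi_M''(t)|\lesssim2^{-M}e^{6|t|}.
$$
For any $M_0\ge2$, exactness on polynomials gives
$$
f_0(x)=\int\Psi(\omega\cdot x)\,d\mu_{M_0}(\omega)+\sum_{M=M_0,\,2M_0,\,4M_0,\dots}\ \int\Psi_M(\omega\cdot x)\,d(\mu_{2M}-\mu_M)(\omega). \tag{17}
$$

Interpolate $\Psi_M$ linearly at the points $\pm2\log(m/i)$, $1\le i\le m$, and extend the interpolant by constants. Near $t$ the spacing of these points is $O(e^{|t|/2}/m)$, and beyond the extreme points $e^{|t|}\ge m^2$. So the error is $O(2^{-M}m^{-2}e^{7|t|})$ on all of $\mathbb R$. With $\alpha'=\alpha/(\alpha-1)$ we have
$$
\int e^{14|x|}\rho(|x|/\lambda)\,dx\lesssim\exp(C\lambda^{\alpha'}).
$$
By (10), the term of (17) with index $M$ satisfies
$$
[\,\cdot\,]_\lambda\lesssim M^{2q}\,2^{-M}\exp(C\lambda^{\alpha'}).
$$
By Lemma 8 and (10), the first term of (17) satisfies $[\,\cdot\,]_\lambda\lesssim M_0^{2q}\lambda^{q/2}$.

Take $M_0=\lceil C'\lambda^{\alpha'}\rceil$ with $C'$ large. A final application of (10) shows that $[f_0]_\lambda$ grows at most polynomially in $\lambda$. Lemma 7 then gives $E_n(f)\lesssim n^{-2}$. ∎
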